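\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\CG}{\mathcal G}
\newcommand{\CI}{\mathcal I}
\newcommand{\CK}{\mathcal K}
\newcommand{\CR}{\mathcal R}
\newcommand{\CY}{\mathcal Y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Limits to nonlinear filtering with an unknown L\'evy copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

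\begin{document}
\maketitle

\begin{abstract}
A nonlinear filter estimates a hidden signal $X$ from a noisy observation $Y$. Fernando and Hausenblas derived the Zakai equation when the jumps of $X$ and $Y$ are coupled by a known L\'evy copula, and solved it when $X$ also contains an independent noise of index $\alpha>1$. We ask how far this extends to a copula that must be learned from $n$ independent paths of $Y$ on $[0,1]$.

Our jump noises are tempered stable or compound Poisson, the initial density is square integrable with compact support, and the copula ranges over local $C^s$ perturbations of a Clayton or product copula. For $\alpha\ge1$, every Lipschitz drift and every bounded measurable sensor, the minimax error is at least $\exp(-C\sqrt{\log n\log\log n})$. For zero drift and a uniform initial law, we construct a sensor that attains this rate up to the value of $C$. For zero drift and a class of compactly supported $C^2$ sensors, the lower bound also holds for the probabilities $\PP(X(1)>a\mid Y)$, in mean square integrated over $a$. Suitable drifts and sensors do give polynomial rates if $\alpha<1$, or if the margins are tempered stable and the copula is known to be homogeneous.
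\end{abstract}

\section{Introduction}

A filter turns a model for a signal and its observation into the conditional law of the signal. When the two processes jump together, the model has to say how the sizes of the simultaneous jumps are related. This part of the model is hard to calibrate, because only one jump of each pair is ever seen.

Fernando and Hausenblas \cite{FH} describe this relation by a L\'evy copula $H$. They derive the Zakai equation, whose jump coefficient is given explicitly by $\partial_u\partial_vH$. For finite L\'evy measures they allow any twice differentiable $H$. For infinite ones they add a scaling property, used in the form $H(\gamma u,\gamma v)=\gamma H(u,v)$. Their aim is to compute threshold probabilities $\PP(X(t)>a\mid\CY_t)$. For this they assume that the signal contains an independent noise of index $\alpha>1$, so that its semigroup is analytic. Other results on filtering with common jumps concern uniqueness \cite{CC}, regularity of the density \cite{GG} and continuity in the observed path \cite{APT}. In all of them the joint law of the jumps is given.

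Work on estimating such a law falls into three settings. If both coordinates are observed at high frequency, the L\'evy copula can be estimated at the parametric rate \cite{BV}. If a variable is seen only after a noise with exponentially decaying characteristic function has been added, the rates are logarithmic \cite{Fan}. For hidden processes on a general state space in discrete time, there are results on identifiability, consistency and logarithmic rates \cite{GLL1,GLL2}. None of these settles the filtering model. There the signal is hidden, but a sensor $g(X(t))$ is observed continuously in white noise. A rough sensor can react to fine details of a jump before they have been smoothed away, so one might hope for a polynomial rate.

In the present paper we determine how much can be gained in this way. The model is specified in Section~\ref{s2}. Its jump noises are tempered stable or compound Poisson, its initial density is in $L^2$ with compact support, and $H$ is an unknown local $C^s$ perturbation of a Clayton or product copula. The data are $n$ independent observation paths on $[0,1]$. Put
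\[
\ell_n=\sqrt{\log n\,\log\log n}.
\]
\begin{itemize}
\item If $\alpha\ge1$, the minimax error for $H$ is at least $e^{-C\ell_n}$, for every Lipschitz drift and uniformly over all sensors with a given bound (Theorem~\ref{lower}). No such sensor gives a polynomial rate.
\item The obstruction reaches the filter itself. For zero drift and a class of $C^2$ sensors allowed in \cite{FH}, the same bound holds for the threshold probabilities, in mean square integrated over the threshold (Corollary~\ref{threshold}).
\item The order $\ell_n$ in the first bound is sharp. For zero drift and a uniform initial law, a lacunary sensor gives the rate $e^{-c\ell_n}$, which is faster than every power of $1/\log n$ (Theorem~\ref{upper}(a)).
\item The first bound fails for every $\alpha<1$. For tempered stable margins it also fails over the class of copulas with the scaling property. In both situations we exhibit a drift and a sensor with a polynomial rate (Theorem~\ref{upper}(b),(c)).
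\end{itemize}
Thus the analyticity which \cite{FH} use to solve the Zakai equation also prevents its coefficient from being learned at a polynomial rate, unless the copula is restricted further. Their scaling property is one restriction that can remove the obstruction.

The proofs use several known ideas. The chaos expansion of the likelihood is classical in filtering, see \cite{LMR}. Proving instability by showing that the data are compressible goes back to Mandache \cite{Man}. Koch, R\"uland and Salo \cite{KRS} do this for rough coefficients by iterating a small gain of regularity, and Opmeer \cite{Opm} derives compressibility from analyticity for linear control systems. The Borsuk--Ulam theorem is a standard tool for nonlinear widths \cite{DHM}. Our estimator uses biorthogonal families as in \cite{FR}, and it generates frequencies by repeated multiplication, in the spirit of \cite{AS}. What appears to be new is a compression of all chaos orders at once, uniformly in the sensor, together with a construction showing that it is optimal.

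Section~\ref{s2} introduces the model and expands the likelihood. Section~\ref{s3} proves the lower bounds, and Section~\ref{s4} constructs the sensors and estimators. The appendices contain the semigroup estimates, the topological argument and the bounds on the biorthogonal functions.

\begin{notation}
We write $c,C$ for positive constants that may change from line to line. They may depend on the fixed parameters of the model, but not on $n$ or on the unknown copula. We put $\la\xi\ra=(1+\xi^2)^{1/2}$ and $x_+=\max(x,0)$. On a circle, $|f|_{H^\gamma}^2=\sum_\xi\la\xi\ra^{2\gamma}|\hat f(\xi)|^2$, normalized so that $H^0=L^2$. All projections are orthogonal.
\end{notation}

\section{Problem setting and the likelihood of the observation}\label{s2}

On the time interval $[0,1]$ we consider
\begin{equation}\label{model}
\begin{aligned}
dX(t)&=b(X(t))\,dt+dL_0(t)+dL_1(t), & X(0)&=X_0,\\
dY(t)&=g(X(t))\,dt+dW(t)+dL_2(t), & Y(0)&=0.
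\end{aligned}
\end{equation}
The drift $b$ is Lipschitz, the sensor $g$ is bounded and Borel, and $X_0$ has a compactly supported density $p_0\in L^2(\RR)$. The objects $X_0$, $W$, $L_0$ and $(L_1,L_2)$ are independent. Here $W$ is a Brownian motion, and $L_0$ is the symmetric pure jump L\'evy process with L\'evy measure $|y|^{-1-\alpha}e^{-|y|}dy$, where $0<\alpha<2$.

The two coordinates of the L\'evy process $(L_1,L_2)$ are subordinators without drift. Both have L\'evy measure and tail integral
\[
\nu(dy)=y^{-1-\beta}e^{-y}\,dy,\qquad U(y)=\nu((y,\infty)),\qquad y>0 .
\]
Their joint L\'evy measure gives mass $H(U(y),U(z))$ to $(y,\infty)\times(z,\infty)$, where $H$ is a L\'evy copula \cite{KT}. Only the values of $H$ on the range of $U$ matter. We treat a finite and an infinite case together, each with a reference copula $H_0$:
\begin{itemize}
\item[(F)] $\beta=-1$ and $H_0(u,v)=uv$ on $[0,1]^2$;
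\item[(I)] $0<\beta<1$ and $H_0(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$, the Clayton copula with $\theta>0$.
\end{itemize}
Case (F) belongs to the setting of \cite[Theorem 2.2]{FH}. Case (I) is the example of \cite[Corollary 3.1]{FH}.

Let $I=[U(2),U(1)]$ and fix an integer $s\ge2$. Let $\CC_s$ be the class of L\'evy copulas $H$ such that $H-H_0$ is a $C^s$ function supported in $I^2$, with $C^s$ norm at most $1$. So only the dependence between jumps with sizes in $[1,2]$ is unknown. In case (I), members of $\CC_s$ other than $H_0$ do not have the scaling property. We therefore also consider, in that case, the class $\CC_{\rm hom}$ of all L\'evy copulas with $H(\gamma u,\gamma v)=\gamma H(u,v)$ for all $\gamma>0$.

Everything except $H$ is known. For a class $\CC$ we define the minimax error
\[
\CR_n(\CC,g)=\inf_{\hat H}\ \sup_{H\in\CC}\ \big(\EE_H|\hat H-H|_{L^2(I^2)}^2\big)^{1/2},
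\]
where $\hat H$ ranges over the estimators based on $n$ independent copies of $(Y(t))_{t\le1}$.

Let $P_t$ be the transition semigroup of $X$. It does not depend on $H$. Let $\nu_{1,z}$ be the conditional law of the jump of $L_1$ given that $L_2$ jumps by $z>0$. For $H\in\CC_s$ it equals $(\partial_u\partial_vH)(U(y),U(z))\,\nu(dy)$. The jump coefficient of the Zakai equation and its symbol are
\[
\Theta_zF(x)=\int[F(x+y)-F(x)]\,\nu_{1,z}(dy),\qquad
\phi_z(\xi)=\int(e^{i\xi y}-1)\,\nu_{1,z}(dy).
\]
We assign the mark $z=0$ to the continuous part of the observation, and put $\Theta_0F=gF$ and $\bar\nu=\delta_0+\nu$.

Observing $Y$ is the same as observing its jump measure $\eta$ and its continuous part $Y^c=Y-L_2$. Put
\[
\mu(dt,dz)=dY^c(t)\,\delta_0(dz)+\eta(dt,dz)-dt\,\nu(dz),
\]
and let $\CI_m^t(f)$ be the iterated integral of $f$ with respect to $\mu$ over $0<t_1<\dots<t_m\le t$. We write $\CI_m=\CI_m^1$.

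Let $\QQ$ be the law of $W+L_2$. Under $\QQ$ the maps $\CI_m$ are isometries with orthogonal ranges, and together with the constants these ranges span $L^2(\QQ)$ \cite{Ito}. Under $\PP_H$, given $(X,\eta)$, the process $Y^c$ is a Brownian motion with a bounded deterministic drift. Its density with respect to Wiener measure has second moment at most $e^{|g|_\infty^2}$. Hence the law of $Y$ has a density $Z_H\in L^2(\QQ)$. The next proposition, with $F=1$ and $t=1$, identifies the chaos kernels of $Z_H$.

\begin{prop}\label{chaos}
Let $F$ be bounded and Borel. Let $f$ be square integrable, and suppose that it vanishes unless all its marks lie in a fixed set of finite $\bar\nu$-measure. Then
\[
\EE_H[F(X(t))\CI_m^t(f)]=\int_{t_1<\dots<t_m<t}f\cdot
\la p_0,P_{t_1}\Theta_{z_1}P_{t_2-t_1}\cdots\Theta_{z_m}P_{t-t_m}F\ra\prod_{j=1}^m dt_j\,\bar\nu(dz_j).
\]
\end{prop}

\begin{proof}
Let $\Phi$ be a square integrable predictable integrand with marks in a set of finite measure. We claim that
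\[
\EE_H\Big[F(X(t))\int_0^t\!\!\int\Phi\,d\mu\Big]
=\EE_H\int_0^t\!\!\int\Phi(t',z)\,(\Theta_zP_{t-t'}F)(X(t'))\,\bar\nu(dz)\,dt' .
\]
The integral against $W$ contributes nothing, since $W$ is independent of $(X_0,L_0,L_1,L_2)$. By the Markov property, the drift of $Y^c$ gives the term with $z=0$. At each of the finitely many relevant jump times $t'$, the strong Markov property replaces $F(X(t))$ by $P_{t-t'}F(X(t'-)+\Delta L_1(t'))$. Applying the compensation formula and subtracting the term with $dt'\,\nu(dz)$ gives the terms with $z>0$. This proves the claim.

For bounded $f$ the proposition follows by induction on $m$. It extends to square integrable $f$ because $\EE_H|\CI^t_m(f)|\le|Z_H|_{L^2(\QQ)}|f|_{L^2}$.
\end{proof}

\section{A lower bound for every bounded sensor}\label{s3}

\begin{thm}\label{lower}
Assume (F) or (I). Let $1\le\alpha<2$, and fix $b$, $p_0$, $s$ and $G>0$. There are constants $C$ and $n_0$ with the following property. For every $n\ge n_0$ and every Borel function $g$ with $|g|\le G$, there are $H_+,H_-\in\CC_s$ such that
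\[
|H_+-H_-|_{L^2(I^2)}\ge e^{-C\ell_n},
\]
while the two laws of $Y$ are at total variation distance at most $n^{-2}$. Consequently,
\[
\inf_{|g|\le G}\CR_n(\CC_s,g)\ge\tfrac14e^{-C\ell_n}.
\]
\end{thm}

\begin{rem}
The exponent has the following origin. Split the state into about $D$ low modes and the rest. Each step of the chaos expansion that is spent in the high modes costs a factor $D^{-c}$. So only excursions of length $r\asymp\log n/\log D$ are visible in the data. By analyticity, each step is described by $(\log n)^C$ coefficients. The data therefore depend on about $D^2(\log n)^{Cr}$ numbers, and this count is smallest for $\log D\asymp\ell_n$.
\end{rem}

\begin{proof}
\emph{Step 1: a sphere of copulas.}
Fix real functions $\psi\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(1,2)$ with $|\psi|_{L^2}=1$, $\int\chi\,d\nu=0$ and $\int\chi^2d\nu=1$. For an integer $K$ and a unit vector $\omega\in\RR^K$, put
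\[
\psi_\omega(y)=\sqrt K\sum_{j=1}^K\omega_j\,\psi\big(K(y-1)-j+1\big),\qquad \varrho=K^{-s-1},
\]
and define
\begin{equation}\label{family}
H_\omega(U(y),U(z))=H_0(U(y),U(z))+\varrho\,\psi_\omega(y)\int_z^\infty\chi\,d\nu .
\end{equation}
The difference $H_\omega-H_0$ is supported in $I^2$ and has $C^s$ norm at most $CK^{-1/2}$. Since $\partial_u\partial_vH_0$ is bounded below on $I^2$, we have $H_\omega\in\CC_s$ for large $K$. Moreover,
\begin{equation}\label{pert}
\nu^\omega_{1,z}(dy)=\nu^0_{1,z}(dy)-\varrho\,\chi(z)\psi_\omega'(y)\,dy,
\qquad |H_\omega-H_{-\omega}|_{L^2(I^2)}\ge c\varrho .
\end{equation}

\emph{Step 2: reduction to a circle.}
By Gronwall's lemma and the exponential moments of $L_0+L_1$, we have $\PP(\sup_{t\le1}|X(t)|\ge R)\le Ce^{-cR}$. Choose $R\asymp\log n$ so that this is at most $n^{-3}$. Keep $b$ and $g$ on $[-R,R]$, reflect them about $R$, and extend them with period $4R$. This changes the law of $Y$ by at most $n^{-3}$ in total variation, for every $H$. The Lipschitz constant of $b$ does not increase, and now $|b|\le CR$. In Steps 3 and 4 we use this periodic model and the real Hilbert space $E=L^2(\RR/4R\mathbb Z)$.

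\emph{Step 3: the likelihood as a series of iterates.}
Let $\CK=L^2(0,1)\otimes L^2(\bar\nu)$. With the constant $\kappa$ of Proposition~\ref{compress}, define
\begin{equation}\label{Gdef}
\CG_\omega:E\to\CK\otimes E,\qquad(\CG_\omega p)(t,z)=e^{-\kappa t}\,\Theta_z^*P_t^*p,
\end{equation}
where $\Theta_z$ belongs to $H_\omega$. By \eqref{pert}, this operator is affine in $\omega$. Let $\CG_\omega^m:E\to\CK^{\otimes m}\otimes E$ be its $m$-th iterate, each factor acting on $E$.

Use the gaps $t_1,t_2-t_1,\dots$ as variables. By Proposition~\ref{chaos}, the $m$-th chaos kernel of $Z_{H_\omega}$ is then the restriction of $e^{\kappa t_m}\la\CG_\omega^mp_0,1\ra$ to $\{t_m\le1\}$. So for any projection $\Pi$ of $E$ whose range contains $p_0$ and $1$,
\begin{equation}\label{Zdiff}
|Z_{H_\omega}-Z_{H_{-\omega}}|_{L^2(\QQ)}\le C\sqrt R\,\sum_{m\ge1}\|\Pi(\CG_\omega^m-\CG_{-\omega}^m)\Pi\| .
\end{equation}

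\emph{Step 4: choice of the parameters.}
Apply Proposition~\ref{compress} with $\Xi=e^{\ell_n}$ and with $M$ a sufficiently large power of $n$. We obtain projections $\Sigma$ of $\CK$ and $\Pi$ of $E$, which depend neither on $K$ nor on $\omega$. Their ranks are at most $J=\lceil C\log^5n\rceil$ and $D=\lceil CRe^{\ell_n}\rceil$. For large $n$ they satisfy
\[
\|\CG_\omega\|\le\tfrac14,\qquad\|(1-\Sigma)\CG_\omega\|\le n^{-3},\qquad
\|\CG_\omega(1-\Pi)\|\le\tfrac14e^{-c_1\ell_n},
\]
with a constant $c_1>0$. Put $r=\lceil3\log n/(c_1\ell_n)\rceil$ and $K=rD^2J^r+1$. Then
\begin{equation}\label{Ksize}
\ell_n\le\log K\le C(\ell_n+r\log\log n)\le C\ell_n .
\end{equation}
Theorem~\ref{BU} gives a unit vector $\omega$ for which the sum in \eqref{Zdiff} is at most $5n^{-3}$.

Set $H_\pm=H_{\pm\omega}$. By Step 2, the two laws of $Y$ in the original model are at distance at most $C\sqrt R\,n^{-3}+2n^{-3}\le n^{-2}$. The separation of $H_+$ and $H_-$ follows from \eqref{pert} and \eqref{Ksize}.

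The laws of $n$ copies are at distance at most $1/n$. Hence any estimator has error at least $\frac12|H_+-H_-|_{L^2(I^2)}$ with probability at least $\frac12(1-1/n)\ge\frac14$ under one of the two copulas. This gives the last assertion.
\end{proof}

Two copulas that cannot be told apart might still produce nearly the same filter. The following example shows that they need not. For $\alpha>1$ its drift, sensor, initial law and noise $L_0$ satisfy the assumptions made on them in \cite[Theorem 3.1]{FH}.

\begin{cor}\label{threshold}
Assume (F) or (I). Let $1\le\alpha<2$, $b=0$ and $g(x)=x_+^d\zeta(x)$, where $d\ge3$ is an integer, $\zeta\in C_c^\infty(\RR)$ and $\zeta(0)\neq0$. Let $\hat\pi(a)$ be any measurable function of the threshold $a$, the path $Y$, and $n$ further independent copies of $Y$. Then, with $\CY_1=\sigma(Y(t):t\le1)$,
\[
\sup_{H\in\CC_s}\int_\RR\EE_H\big|\hat\pi(a)-\PP_H(X(1)>a\mid\CY_1)\big|^2\,da\ \ge\ e^{-C\ell_n},\qquad n\ge n_0,
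\]
where $C$ and $n_0$ do not depend on $\hat\pi$.
\end{cor}

\begin{proof}
We may assume $0\le\hat\pi\le1$. Take $H_\pm$, $K$, $\varrho$ and $\psi_\omega$ from the preceding proof, and write $\EE_\pm$ for the two expectations.

The density of $L_0(1)$ is real analytic, because its Fourier transform is $O(e^{-c|\xi|})$. It is therefore positive almost everywhere, and the density $p_1$ of $X(1)$ is smooth and positive everywhere. Integration by parts gives a number $\xi_0$ such that $|\widehat{gp_1}(\xi)|\ge c|\xi|^{-d-1}$ for $|\xi|\ge\xi_0$.

Every function in $L^2[1,2]$ has a fixed positive fraction of its Fourier energy in $\{|\xi|>\xi_0\}$. Indeed, restricting the Fourier transform to $[-\xi_0,\xi_0]$ is a compact operator on $L^2[1,2]$, and it preserves the norm of no nonzero function. Since $|\psi_\omega|_{L^2}=1$ and $|\psi_\omega'|_{L^2}\le CK$, a fixed fraction of the energy of $\psi_\omega$ lies in $\{\xi_0<|\xi|\le C'K\}$. Hence the function
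\[
\Psi(a)=\big((gp_1)*\psi_\omega\big)(a)=\EE\big[g(X(1))\,\psi_\omega(a-X(1))\big]
\]
satisfies $|\Psi|_{L^2}\ge cK^{-d-1}$. It is supported in a fixed compact interval $A$.

Put $\tau=K^{-2d-5}$ and consider the $\CY_1$-measurable variable
\[
\Phi=\tau^{-2}\big(Y^c(1-\tau)-Y^c(1-2\tau)\big)\int_{1-\tau}^1\!\int\chi(z)\,\mu(dt,dz).
\]
It satisfies $\EE_\pm\Phi^2\le C\tau^{-4}$. As $b=0$, the operators $P_t$ commute with $\Theta_z$ for $z>0$. So Proposition~\ref{chaos} and \eqref{pert} give
\[
\Delta(a):=\EE_+[\Phi1_{\{X(1)>a\}}]-\EE_-[\Phi1_{\{X(1)>a\}}]
=\frac{2\varrho}{\tau}\int_{1-2\tau}^{1-\tau}\EE\big[g(X(t))\,\psi_\omega(a-X(1))\big]\,dt .
\]
Here $g$ is Lipschitz, $|\psi_\omega|\le C\sqrt K$ and $\EE|X(1)-X(t)|\le C\sqrt\tau$. Thus $|\Delta-2\varrho\Psi|\le C\varrho K^{-d-2}$, and therefore $|\Delta|_{L^2(A)}\ge c\varrho K^{-d-1}$.

On the other hand, let $\epsilon_\pm(a)$ be the root mean square errors of $\hat\pi(a)$ under $H_\pm$. In the definition of $\Delta(a)$, replace the indicator by its conditional expectation given $\CY_1$, and then by $\hat\pi(a)$. The laws of the $n+1$ paths are at distance at most $2/n$, so the Cauchy--Schwarz inequality yields
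\[
|\Delta(a)|\le C\tau^{-2}\big(\epsilon_+(a)+\epsilon_-(a)+n^{-1/2}\big).
\]
Taking norms in $L^2(A)$ and using \eqref{Ksize} completes the proof.
\end{proof}

\section{Sufficient conditions for recovery of the copula}\label{s4}

Fix an integer $d\ge2$. To a set $\Lambda$ of positive integers containing $1$ we associate the sensor
\[
g_\Lambda(x)=2\sum_{N\in\Lambda}N^{-d-2}\cos Nx .
\]
It has $d$ bounded continuous derivatives, and $|g_\Lambda|\le3$.

\begin{thm}\label{upper}
Assume (F) or (I), and let $X_0$ be uniform on $[0,2\pi]$. There is $c>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] If $1\le\alpha<2$, $b=0$ and $\Lambda=\{\lfloor e^{\sqrt j}\rfloor:j=0,1,2,\dots\}$, then $\CR_n(\CC_s,g_\Lambda)\le e^{-c\ell_n}$.
\item[(b)] If $0<\alpha<1$, $b=1$ and $\Lambda=\{j^q:j\ge1\}$, where $q\ge9$ is an integer with $q(1-\max(\alpha,\beta))\ge3$, then $\CR_n(\CC_s,g_\Lambda)\le n^{-c}$.
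\item[(c)] In case (I), with $\alpha$, $b$ and $\Lambda$ as in (a), we have $\CR_n(\CC_{\rm hom},g_\Lambda)\le n^{-c}$.
\end{itemize}
\end{thm}

\begin{rem}
In the setting of (a), Theorems~\ref{lower} and \ref{upper} give
\[
-\log\inf_{|g|\le3}\CR_n(\CC_s,g)\asymp\sqrt{\log n\,\log\log n}.
\]
We do not determine the constant, and we do not claim a matching upper bound for the sensors of Corollary~\ref{threshold}. Part (b) shows that the condition $\alpha\ge1$ in Theorem~\ref{lower} cannot be weakened.
\end{rem}

The estimator recovers one frequency of $\nu_{1,z}$ at a time. For $e_k(x)=e^{ikx}$ and constant $b$ we have $P_te_k=e^{-t\lambda_k}e_k$, where
\begin{equation}\label{lambda}
\lambda_\xi=-ib\xi+\int_\RR(1-\cos\xi y)|y|^{-1-\alpha}e^{-|y|}dy+\int(1-e^{i\xi y})\,\nu(dy),\qquad a_\xi=\re\lambda_\xi .
\end{equation}
For an integer $k\ge1$, let $N(k)$ be the largest element of $\Lambda$ not exceeding $k$, and let $k'=k-N(k)$. Iterating this map produces a chain $k=k_m>k_{m-1}>\dots>k_0=0$. For $\sigma\ge1$ put
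\begin{align}
S(k)&=\frac12\sum_{l\in k'\pm\Lambda,\ l\ne k}\log\Big(1+\frac{4(a_k+\sigma)(a_l+\sigma)}{|\lambda_k-\lambda_l|^2}\Big),\label{Sdef}\\
A_j&=N(k_j)^{d+2}\,(2a_{k_j}+2\sigma)^{1/2}\,e^{S(k_j)},\qquad A(k)=\prod_{j=1}^m(6A_j).\notag
\end{align}

\begin{prop}\label{estimator}
Let $b$ be constant, $X_0$ uniform on $[0,2\pi]$, $g=g_\Lambda$ and $A(k)<\infty$. Let $\chi$ be a bounded complex Borel function on $(0,\infty)$ which vanishes outside a set of finite $\nu$-measure. Then there is an estimator of $\int\chi(z)\phi_z(k)\,\nu(dz)$ whose root mean square error, under every L\'evy copula, is at most
\[
C\big(|\chi|_{L^1(\nu)}+|\chi|_{L^2(\nu)}\big)\,A(k)^2\,\big(n^{-1/2}+e^{-\sigma/(3m)}\big).
\]
\end{prop}

\begin{proof}
We use the M\"untz--Sz\'asz distance formula (see \cite{BE}). For distinct complex numbers $x,x_1,x_2,\dots$ with positive real parts, the distance in $L^2(0,\infty)$ from $e^{-xt}$ to the span of the functions $e^{-x_lt}$ is
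\[
(2\re x)^{-1/2}\prod_l\frac{|x-x_l|}{|x+\bar x_l|}.
\]
Note that $|x+\bar x_l|^2=|x-x_l|^2+4\re x\re x_l$. Apply the formula to the numbers $\lambda_l+\sigma$. It gives functions $w_j$ with $|e^{\sigma t}w_j|_{L^2(0,\infty)}\le A_j$ and
\[
\int_0^\infty w_j(t)e^{-\lambda_lt}\,dt=N(k_j)^{d+2}\,1_{\{l=k_j\}},\qquad l\in k_{j-1}\pm\Lambda .
\]

Let $V_j=\int_0^\infty w_j(t)P_t\,dt$, and let $[F]$ denote the mean of $F$ over $[0,2\pi]$. By the choice of $w_j$,
\[
V_j(g\,e_{k_{j-1}})=e_{k_j},\qquad[e_{-k_{j-1}}\,g\,V_jF]=[e_{-k_j}F]
\]
for every continuous $2\pi$-periodic $F$. Using the first identity to the right of $\Theta_z$ and the second to its left, we obtain
\begin{equation}\label{chain}
[\,gV_1\,gV_2\cdots gV_m\,\Theta_z\,V_mg\cdots V_2g\,V_1g\,]=\phi_z(k).
\end{equation}

Let $\tilde w_j=w_j1_{[0,1/(3m)]}$. Define a kernel $f$ of order $2m+1$ as follows. It vanishes unless $z_{m+1}>0$ and all other marks are $0$, and in that case
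\[
f=3\cdot1_{[1/3,2/3]}(t_{m+1})\,\chi(z_{m+1})\prod_{j=1}^m\tilde w_j(t_{j+1}-t_j)\,\tilde w_j(t_{2m+2-j}-t_{2m+1-j}).
\]
On its support all times lie in $[0,1]$. Our estimator is the average of $\CI_{2m+1}(f)$ over the $n$ paths.

The uniform law is invariant for $X$ modulo $2\pi$. So by Proposition~\ref{chaos}, the mean of the estimator is the integral against $\chi\,d\nu$ of the left side of \eqref{chain}, with $\tilde w_j$ in place of $w_j$. We have $|w_j|_{L^1}\le A_j$ and $|w_j-\tilde w_j|_{L^1}\le A_je^{-\sigma/(3m)}$. Replacing the $2m$ weights one at a time and using supremum norms, we bound the bias by
\[
4m\,|\chi|_{L^1(\nu)}\,e^{-\sigma/(3m)}\prod_j(3A_j)^2\le|\chi|_{L^1(\nu)}A(k)^2e^{-\sigma/(3m)} .
\]

For fixed $\eta$, the variable $\CI_{2m+1}(f)$ is an iterated integral of order $2m$ with respect to $Y^c$. By Minkowski's inequality, its kernel has norm at most
\[
3\prod_jA_j^2\cdot\int_0^1\!\!\int|\chi(z)|\,\big(\eta(dt,dz)+dt\,\nu(dz)\big).
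\]
Under Wiener measure, the $L^4$ norm of such an integral is at most $3^m$ times its $L^2$ norm \cite[Theorem 5.10]{Jan}. Given $(X,\eta)$, the density of $Y^c$ with respect to Wiener measure has second moment at most $e^9$. The Cauchy--Schwarz inequality therefore gives
\[
\big(\EE_H|\CI_{2m+1}(f)|^2\big)^{1/2}\le CA(k)^2\big(|\chi|_{L^1(\nu)}+|\chi|_{L^2(\nu)}\big).
\]
Averaging over $n$ paths divides the standard deviation by $\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We use frequencies $k\le K$ and take $\sigma=\log^4K$. By Lemma~\ref{cost}, $e^{-\sigma/(3m)}\le e^{-\log^3K}$ for large $K$.

\emph{Parts (a) and (b).}
Take $K=\lfloor e^{c_0\ell_n}\rfloor$ in (a) and $K=\lfloor n^{c_0}\rfloor$ in (b). Lemma~\ref{cost} bounds $\log A(k)$ by $C\log^2K/\log\log K$ in (a) and by $C\log K$ in (b). So in both cases $A(k)\le n^{1/8}$ for all $k\le K$, if $c_0$ is small.

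For $z_0\in[1,2]$ let $\Delta(y)=(H-H_0)(U(y),U(z_0))$. This function is supported in $[1,2]$, and $|\Delta'|\le C$. With $\chi=1_{(z_0,2]}$ we have
\[
\int\chi(z)\big(\phi_z^H(k)-\phi_z^{H_0}(k)\big)\,\nu(dz)=-\int_0^{2\pi}e^{iky}\Delta'(y)\,dy .
\]
By Proposition~\ref{estimator} and complex conjugation, the Fourier coefficients of $\Delta'$ with $1\le|k|\le K$ can be estimated with error $Cn^{-1/4}$. The coefficient with $k=0$ vanishes. Integrate the estimated partial Fourier sum from $0$ to $y$. By the Cauchy--Schwarz inequality, the omitted frequencies contribute at most $CK^{-1/2}$. So $\Delta(y)$ is estimated with root mean square error at most $C(K^{-1/2}+n^{-1/4}\log K)$, uniformly in $y$ and $z_0$. This proves (a) and (b).

\emph{Part (c).}
For $H\in\CC_{\rm hom}$ write $H(1,v)=\int_0^vF(t)\,dt$, where $0\le F\le1$ and $\int F\le1$. Then $\partial_vH(u,v)=F(v/u)$. This is nondecreasing in $u$, so $F$ has a nonincreasing version, and $F(t)\le\min(1,1/t)$. For almost every $z$,
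\begin{equation}\label{homsym}
\phi_z(K)=iK\int_0^\infty e^{iKy}F\Big(\frac{U(z)}{U(y)}\Big)dy,\qquad|\phi_z(K)|\le\min\Big(2,\frac{CK}{U(z)}\Big).
\end{equation}
For $\zeta=\frac12+i\xi$ let $\mathcal M(\xi)=\int_0^\infty F(t)t^{\zeta-1}dt$. Fubini's theorem gives
\begin{equation}\label{mellin}
\int U(z)^{\zeta-1}\phi_z(K)\,\nu(dz)=B_K(\xi)\,\mathcal M(\xi),\qquad
B_K(\xi)=iK\int_0^\infty e^{iKy}U(y)^\zeta\,dy .
\end{equation}

We claim that $|B_K(\xi)|\ge1$ for $0\le\xi\le K^{\beta/8}$ and large $K$. Write $U(y)^\zeta=(\beta y^\beta)^{-\zeta}e^{-y}+\rho(y)$. The first term contributes
\[
iK\beta^{-\zeta}\,\Gamma(1-\beta\zeta)\,(1-iK)^{\beta\zeta-1}.
\]
By Stirling's formula its modulus is at least $cK^{\beta/2}e^{-\beta\xi(\pi/2-\arctan K)}\ge c'K^{\beta/2}$. On $(0,1]$ the function $\beta y^\beta U(y)$ is bounded below, equals $1+O(y^\beta)$, and has derivative $O(y^{\beta-1})$. Hence $\rho(0+)=0$ and $|\rho'(y)|\le C|\zeta|^2y^{\beta/2-1}$ on that interval. Also $\int_1^\infty|\rho'|\le C|\zeta|$. After one integration by parts, $\rho$ therefore contributes at most $C|\zeta|^2\le CK^{\beta/4}$. This proves the claim.

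Choose $K\in\Lambda$ with $K\asymp n^{c_0}$. Its chain has length $m=1$, so $A(K)\le K^C$ by Lemma~\ref{cost}. Apply Proposition~\ref{estimator} with
\[
\chi(z)=U(z)^{\zeta-1}1_{\{K^{-4}\le U(z)\le K^4\}} .
\]
By \eqref{homsym}, this truncation changes the left side of \eqref{mellin} by at most $C/K$. For small $c_0$ we thus estimate $\mathcal M(\xi)$ with error $C/K$ for $0\le\xi\le K^{\beta/8}$. Negative $\xi$ are covered by conjugation.

By Plancherel's theorem, $\int|\mathcal M|^2\le2\pi$ and
\[
H(u,v)=\frac u{2\pi}\int_\RR\mathcal M(\xi)\,\frac{(v/u)^{1/2-i\xi}}{1/2-i\xi}\,d\xi .
\]
Restrict this integral to $|\xi|\le K^{\beta/8}$ and insert the estimates. The resulting error is at most $CK^{-\beta/16}$ on $I^2$, which proves (c).
\end{proof}

\appendix

\section{Finite rank approximation in the Zakai equation}\label{aA}

We first record an elementary approximation lemma.

\begin{lem}\label{taylor}
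Let $0<\varphi\le1$ and $M\ge2$. There is a space $\mathcal V$ of real functions supported in $[1/M,M]$, of dimension at most $C\varphi^{-1}\log^2M$, with the following property. Let $F$ take values in a Hilbert space $\mathcal X$, and be holomorphic and bounded by $1$ in the sector $|\arg t|<\varphi$. Then $F$ is within $M^{-2}$ of an element of $\mathcal V\otimes\mathcal X$, uniformly on $[1/M,M]$.
\end{lem}

\begin{proof}
Cover $[1/M,M]$ by consecutive intervals $[t,(1+\varphi/4)t]$. Let $\mathcal V$ consist of the piecewise polynomials of degree at most $\lceil2\log_2M\rceil$. The disc with centre $t$ and radius $\varphi t/2$ lies in the sector. By Cauchy's estimate, the $j$-th term of the Taylor series at $t$ is at most $2^{-j}$ on the corresponding interval.
\end{proof}

\begin{prop}\label{compress}
Let $1\le\alpha<2$ and $R\ge1$. Let $b$ and $g$ have period $4R$, with $|b'|\le G$, $|b|\le GR$ and $|g|\le G$. There are constants $\kappa,c,C$, depending only on $G,\alpha,\beta,\theta$, such that for all $M,\Xi\ge2$ there exist
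\begin{itemize}
\item a projection $\Sigma$ of $\CK$ of rank at most $CR\log^4M$,
\item a projection $\Pi$ of $E$ of rank at most $CR\Xi$, whose range contains $1$ and $p_0$,
\end{itemize}
with the following property. For every copula of the form \eqref{family}, the operator \eqref{Gdef} satisfies
\[
\|\CG_\omega\|\le\tfrac14,\qquad\|\CG_\omega(1-\Pi)\|\le C(R/\Xi)^c,\qquad\|(1-\Sigma)\CG_\omega\|\le CM^{-c}.
\]
\end{prop}

\begin{proof}
\emph{The semigroup.}
Let $\lambda^0_\xi$ be \eqref{lambda} without the drift term. Then $1+\re\lambda^0_\xi\asymp\la\xi\ra^\alpha$ and $|\lambda^0_\xi|\le C\la\xi\ra^\alpha$. On the complex space $H^{\alpha/2}$ consider the form
\[
\mathfrak a(f)=\sum_\xi(\kappa+\lambda^0_\xi)|\hat f(\xi)|^2-\int bf'\bar f .
\]
Multiplication by $b$ has norm at most $CR$ on $L^2$ and on $H^1$, and hence on $H^{1/2}$. Thus $|\int bf'\bar f|\le CR|f|_{H^{1/2}}^2$. Also $\re\int bf'\bar f=-\frac12\int b'|f|^2$. Since $\alpha\ge1$, for all large $\kappa$ we get
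\[
\re\mathfrak a(f)\ge c|f|^2_{H^{\alpha/2}}+\tfrac\kappa2|f|^2_{L^2},\qquad|\im\mathfrak a(f)|\le CR\,\re\mathfrak a(f),
\]
with $c,C$ independent of $\kappa$. So the form is closed and sectorial. The associated semigroup $T_t$ is holomorphic and contractive for $|\arg t|<c/R$ \cite[Theorems VI.2.1 and IX.1.24]{Kato}.

We have $T_t=e^{-\kappa t}P_t$. Indeed, the flow of $X$ is bi-Lipschitz with deterministic constants, so $P_t$ is a $C_0$ semigroup on $L^2$. The two generators agree on smooth functions by It\^o's formula. Since $b$ is Lipschitz, smooth functions form a core for the generator of $T_t$ by Friedrichs' commutator lemma.

The energy identity for $T_t^*$ gives
\begin{equation}\label{energy}
\int_0^1\big(c|T_t^*p|^2_{H^{\alpha/2}}+\kappa|T_t^*p|_{L^2}^2\big)\,dt\le|p|_{L^2}^2 .
\end{equation}
Cauchy's estimate gives $\|\partial_tT_t\|\le CR/t$. Since $\mathfrak a(T_tf)=-\la\partial_tT_tf,T_tf\ra$, it follows that
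\begin{equation}\label{smooth}
|T_tf|_{H^{\alpha/2}}^2\le CR\,t^{-1}|f|_{L^2}^2 .
\end{equation}

\emph{The first bound.}
By Jensen's inequality,
\[
\int|\phi_z(\xi)|^2\nu(dz)\le\int|e^{i\xi y}-1|^2\nu(dy)\le C\la\xi\ra^{\beta_+}.
\]
Put $\gamma=1-\beta_+/\alpha>0$. For a path $(q_t)_{t\le1}$, interpolation yields
\begin{equation}\label{interp}
\big|(\Theta_z^*q_t)_{t,z}\big|_{\CK\otimes E}\le C\,|q|_{L^2(0,1;L^2)}^{\gamma}\,|q|_{L^2(0,1;H^{\alpha/2})}^{1-\gamma}.
\end{equation}
With \eqref{energy} this gives $\|\CG_\omega\|\le C\kappa^{-\gamma/2}$. We fix $\kappa$ so large that this is at most $1/4$.

\emph{The second bound.}
Let $\Pi$ project onto the span of $p_0$ and the trigonometric polynomials with frequencies $|\xi|\le\Xi$. By \eqref{smooth},
\[
\|T_t^*(1-\Pi)\|^2=\|(1-\Pi)T_t\|^2\le\min\Big(1,\frac{CR}{t\Xi}\Big)\le\Big(\frac{CR}{t\Xi}\Big)^{1/2}.
\]
Now \eqref{energy} and \eqref{interp} give $\|\CG_\omega(1-\Pi)\|\le C(R/\Xi)^{\gamma/4}$.

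\emph{The third bound: the time variable.}
Apply Lemma~\ref{taylor} with $\varphi=c/R$, and let $\Sigma_1$ project $L^2(0,1)$ onto the restriction of $\mathcal V$. The path $(1-\Sigma_1)T_\cdot^*p$ has norm at most $CM^{-1/2}|p|_{L^2}$ in $L^2(0,1;L^2)$. By \eqref{energy} it has norm at most $C|p|_{L^2}$ in $L^2(0,1;H^{\alpha/2})$. So \eqref{interp} gives $\|(1-\Sigma_1)\CG_\omega\|\le CM^{-\gamma/2}$.

\emph{The third bound: the marks.}
We construct a projection $\Sigma_2$ of $L^2(\bar\nu)$, of rank at most $C\log^2M$, whose range contains $1_{\{0\}}$ and the function $\chi$ of \eqref{family}, such that
\begin{equation}\label{marks}
|(1-\Sigma_2)\phi_\cdot(\xi)|^2_{L^2(\nu)}\le CM^{-c}\la\xi\ra .
\end{equation}
By \eqref{pert} it suffices to verify \eqref{marks} for $H_0$. In case (F) the symbol does not depend on $z$, and we include $1_{(0,\infty)}$ in the range.

In case (I) use the variables $u=U(y)$ and $v=U(z)$, in which $\nu$ becomes Lebesgue measure. Then
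\[
\phi_z(\xi)=\int_0^\infty h_0(u,v)\big(e^{i\xi U^{-1}(u)}-1\big)\,du,\qquad
h_0(u,v)=\frac{(1+\theta)(uv)^\theta}{(u^\theta+v^\theta)^{2+1/\theta}} .
\]
Put $M_1=M^{1/8}$. The kernel $h_0$ is doubly stochastic, so it is a contraction on $L^2(0,\infty)$. Hence the part of the integral with $u\notin[1/M_1,M_1]$ has squared norm at most
\[
\frac4{M_1}+2|\xi|\int_{\{U(y)>M_1\}}y\,\nu(dy)\le CM^{-c}\la\xi\ra .
\]
The function $h_0(u,\cdot)$ is holomorphic in the sector $|\arg v|<\min(1,\pi/(2\theta))$, where its modulus is at most $(1+\theta)/\max(u,|v|)$. Include in the range of $\Sigma_2$ the space of Lemma~\ref{taylor} for this sector. For $u\ge1/M_1$, the distance in $L^2(0,\infty)$ from $h_0(u,\cdot)$ to this space is at most $CM_1M^{-1/2}$. So the remaining part of the integral is within $CM_1^2M^{-1/2}=CM^{-1/4}$ of the range. This proves \eqref{marks}.

Since $\alpha\ge1$, \eqref{marks} and \eqref{energy} give $\|(1-\Sigma_2)\CG_\omega\|\le CM^{-c}$. We take $\Sigma=\Sigma_1\otimes\Sigma_2$.
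\end{proof}

\section{Application of the Borsuk--Ulam theorem}\label{aB}

The perturbation \eqref{family} is much larger than $n^{-1/2}$, so it is not enough to cancel its effect to first order. The following theorem treats all orders at once.

\begin{thm}\label{BU}
Let $E$ and $\CK$ be real Hilbert spaces, with projections $\Pi$ and $\Sigma$ of ranks at most $D$ and $J$. Let $\CG_\omega:E\to\CK\otimes E$ depend continuously on a unit vector $\omega\in\RR^K$. Suppose that, for some $\varepsilon>0$ and $0<\delta\le1$,
\[
\|\CG_\omega\|\le\tfrac14,\qquad\|(1-\Sigma)\CG_\omega\|\le\varepsilon,\qquad\|\CG_\omega(1-\Pi)\|\le\tfrac\delta4 .
\]
If $r\ge1$ is an integer and $K>rD^2J^r$, then there is $\omega$ such that
\[
\sum_{m\ge1}\|\Pi(\CG_\omega^m-\CG_{-\omega}^m)\Pi\|\le4\varepsilon+\delta^r .
\]
\end{thm}

\begin{proof}
Put $\tilde\CG_\omega=\Sigma\CG_\omega$ and $\Pi^\perp=1-\Pi$. Telescoping gives
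\[
\sum_{m\ge1}\|\CG_\omega^m-\tilde\CG_\omega^m\|\le\varepsilon\sum_{m\ge1}m4^{1-m}\le2\varepsilon .
\]
Consider the blocks
\[
\Pi\,\tilde\CG_\omega(\Pi^\perp\tilde\CG_\omega)^{j}\,\Pi,\qquad0\le j<r .
\]
The $j$-th block is described by at most $D^2J^{j+1}$ real numbers, which depend continuously on $\omega$. Altogether there are at most $K-1$ such numbers. By the Borsuk--Ulam theorem, there is $\omega$ for which all blocks agree at $\omega$ and $-\omega$.

Insert $\Pi+\Pi^\perp$ between consecutive factors of $\Pi\tilde\CG_\omega^m\Pi$ and expand. This gives $2^{m-1}$ terms. A term without $r$ consecutive insertions of $\Pi^\perp$ is a composition of blocks, so it is the same at $\omega$ and $-\omega$. Every other term has norm at most $4^{-m}\delta^r$. Hence
\[
\|\Pi(\tilde\CG_\omega^m-\tilde\CG_{-\omega}^m)\Pi\|\le2^{-m}\delta^r ,
\]
and summing over $m$ finishes the proof.
\end{proof}

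\section{The cost of isolating one frequency}\label{aC}

\begin{lem}\label{cost}
Let $K$ be large, $\sigma=\log^4K$ and $1\le k\le K$. Let $m$ be the length of the chain of $k$.
\begin{itemize}
\item[(a)] In the setting of Theorem~\ref{upper}(a), $m\le C\log K/\log\log K$ and $A(k)\le K^{Cm}$.
\item[(b)] In the setting of Theorem~\ref{upper}(b), $m\le C\log\log K$ and $A(k)\le K^C$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The definition of $\Lambda$ gives
\begin{equation}\label{count}
k'\le\frac{Ck}{\log(2k)},\qquad\#(\Lambda\cap[x,x+h])\le C\Big(1+\frac{h\log(2x)}x\Big)\quad(x\ge1,\ h\ge0).
\end{equation}
In particular, $\Lambda$ has $O(\log(2x))$ points in $[x,2x]$ and $O(\log^2(2x))$ points in $[1,x]$. Above $e^{\sqrt{\log K}}$, each step of the chain divides by at least $c\sqrt{\log K}$. Below that level there are $O(\sqrt{\log K})$ steps. This proves the bound on $m$. It remains to show that $S(k)\le C\log K$ for every $k\le K$.

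For $\gamma<2$ we have
\[
\int_0^\infty\sin(\xi y)\,y^{-\gamma}e^{-y}\,dy=\Gamma(2-\gamma)\,\la\xi\ra^{\gamma-1}\,\frac{\sin((1-\gamma)\arctan\xi)}{1-\gamma},
\]
read as a limit when $\gamma=1$. Taking $\gamma=\alpha$ and $\gamma=\beta$ shows that $\partial_\xi a_\xi\asymp\xi^{\alpha-1}$ for $\xi\ge1/2$, and that $a_\xi$ increases on $(0,\infty)$. Taking $\gamma=1+\beta$ shows that $|\im\lambda_k|\ge c/k$. Hence
\begin{equation}\label{gap}
|\lambda_k-\lambda_l|\ge c\,\big|k-|l|\big|\max(k,|l|)^{\alpha-1},\qquad|\lambda_k-\lambda_{-k}|\ge c/k .
\end{equation}

Suppose first that $k\le\sigma^2$. The sum \eqref{Sdef} has $O(\log^2\sigma)$ terms with $|l|\le2\sigma^2$, and each is $O(\log\sigma)$ by \eqref{gap}. The other terms are at most $C\sigma^2/|l|$, and summing over dyadic blocks bounds their total by $C\log\sigma$. So $S(k)\le C\log^3\sigma\le C\log K$.

Now let $k>\sigma^2$, so that $k'\le k/4$. Write $l=k'\pm N$ with $N\in\Lambda$. We split the sum into three parts and use \eqref{count} and \eqref{gap}.
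\begin{itemize}
\item If $|l|>2k$, the term is at most $Ck/|l|$. These terms sum to $O(\log k)$.
\item If $|l|<k/2$, then $N\le k$ and the term is at most $C(|l|^\alpha+\sigma)k^{-\alpha}\le C(N+k'+\sigma)/k$. These terms sum to at most $C\log k+C(k'+\sigma)k^{-1}\log^2k=O(\log k)$.
\item If $k/2\le|l|\le2k$, then $N\asymp k$. So any interval of length $k/\log k$ contains $|l|$ for only $O(1)$ of these terms. Each term is $O(\log k)$, and a term with $\big|k-|l|\big|\ge jk/\log k$ is at most $\log(1+Cj^{-2}\log^2k)$. The total is at most
\[
C\log k+C\sum_{j\ge1}\log(1+Cj^{-2}\log^2k)=O(\log k).
\]
\end{itemize}
This proves (a).

(b) Here $k'\le qk^{1-1/q}$, so $m\le C\log\log K$ and $\sum_{j=1}^m\log k_j\le C\log K$. Moreover,
\[
-\partial_\xi\im\lambda_\xi=1+\Gamma(1-\beta)\re(1-i\xi)^{\beta-1}\ge\tfrac78 .
\]
Thus $|\lambda_k-\lambda_l|\ge\frac78|k-l|$. We also have $a_l\le C|l|^\gamma$, where $\gamma=\max(\alpha,\beta)$.

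Write $N(k)=j_0^q$, and let $l=k'\pm j^q\neq k$. Then $|k-l|\ge\max(j,j_0)^{q-1}$, while $k$ and $|l|$ are at most $C\max(j,j_0)^q$. Since $q(1-\gamma)\ge3$ and $q\ge9$, we obtain
\[
S(k)\le2\sum_{j\ge1}\log\big(1+Cj^{-2}+C\sigma j^{1-q}\big)\le C\sigma^{1/(q-1)}\le C\sqrt{\log K}.
\]
Therefore $\log A(k)\le C\sum_{j=1}^m\log k_j+Cm\sqrt{\log K}\le C\log K$.
\end{proof}

\end{document}
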